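# Fast orthonormal transforms for scattered data in localized spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast Fourier transforms for scattered data on the sphere, on the rotation group, and in the spherical Gauss-Laguerre basis rest on separation of variables. We show that exponential localization can take its place, provided that the orthonormal basis may be chosen and precomputation is not counted. Consider a Hermitian matrix indexed by $n$ points of a metric space of polynomial growth, with exponentially decaying entries and a spectral gap at zero. For fixed growth, decay, and gap parameters, its positive spectral subspace has an orthonormal basis that can be applied to accuracy $\varepsilon$ by $\log^{O(1)}(n/\varepsilon)$ layers of disjoint plane rotations on $n\log^{O(1)}(n/\varepsilon)$ coordinates. No symmetry is assumed, and the subspace need not have a localized orthonormal basis. We deduce quasi-linear approximating transforms for scattered data in function spaces with an exponentially decaying reproducing kernel, on domains of polynomial growth whose volume is at most proportional to the dimension of the space. Examples are the holomorphic sections of high powers of any positive line bundle on a compact complex manifold.

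## 1. Introduction

Let $V$ be an $N$-dimensional space of square-integrable functions with orthonormal basis $\varphi_1,\dots,\varphi_N$, and let $x_1,\dots,x_M$ be scattered points. We consider the transform

$$
\hat f\in\mathbb C^N\ \longmapsto\ \Big[\sum_{j=1}^N\hat f_j\,\varphi_j(x_i)\Big]_{i=1,\dots,M}. \tag{1.1}
$$

Direct evaluation takes $O(MN)$ arithmetic steps. Fast algorithms are known on the torus [Potts et al., 2001], on the sphere [Kunis and Potts, 2003], on $\mathrm{SO}(3)$ [Potts et al., 2009], and for the spherical Gauss-Laguerre (SGL) functions $H_{nlm}$ on $\mathbb R^3$ [Wülker, 2018]. In each case, the basis functions are products of univariate functions.

The SGL functions have a more robust property as well. The Bargmann transform identifies the span of those of degree $2n-l-2=k$ with the polynomials of degree at most $k$ on $\mathbb C^2$, weighted by $(1+|z|^2)^{-k-3}$. The reproducing kernel of this space is concentrated near the diagonal. Now multiply the weight by $e^{-k\psi}$, with $\psi$ a small smooth non-constant function on the projective plane. In general the product formulas are lost, and the old basis becomes exponentially ill-conditioned. The kernel, however, stays concentrated. We prove that such concentration is enough for a fast transform.

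**Definition 1.1.** A *network* of width $w$ and depth $t$ is a product of $t$ unitary $w\times w$ matrices, each of which is, after reordering the coordinates, a direct sum of blocks of order at most two.

The radix-2 FFT is a network of logarithmic depth. In the following, distinct points of a metric space may have distance zero, and $B(x,r)$ denotes a closed ball.

**Theorem 1.2.** *Let $D\in\mathbb N$, let $\Gamma$ be a metric space with $n$ points, and let $Q\ge\max\{2,\log_2 n\}$. Let $H$ be a Hermitian matrix on $\ell^2(\Gamma)$. Assume that*

$$
|B(x,r)|\le Qr^D\ \ (r\ge1),\qquad |H(x,y)|\le Qe^{-\operatorname{dist}(x,y)},\qquad \operatorname{spec}H\cap(-1/Q,1/Q)=\emptyset. \tag{1.2}
$$

*Then there is an isometry $E$ from $\mathbb C^N$ onto the positive spectral subspace of $H$ with the following property. For every $\varepsilon\in(0,1/2)$, there are a network $U$ of width at most $nQ_\varepsilon^C$ and depth at most $Q_\varepsilon^C$, and coordinate injections $J_{\rm in}$, $J_{\rm out}$, such that*

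$$
\|UJ_{\rm in}-J_{\rm out}E\|\le\varepsilon .
$$

*Here $Q_\varepsilon:=Q+\log(1/\varepsilon)$, and $C$ depends only on $D$.*

The choice $H=2P-1$ covers orthogonal projections $P$ with exponentially decaying entries. For the transform (1.1), we obtain the following.

**Theorem 1.3.** *Let $\Omega$ be a metric space with a Borel measure $\mu$, and let $V\subset L^2(\mu)$ be an $N$-dimensional space of everywhere defined functions with reproducing kernel $K$. Assume that $Q\ge\max\{2,\log_2N\}$ and*

$$
\mu(\Omega)\le QN,\qquad \mu(B(x,r))\le Qr^D\ \ (r\ge1),\qquad |K(x,y)|\le Qe^{-\operatorname{dist}(x,y)} .
$$

*Then $V$ has an orthonormal basis such that, for any $M$ points and any $\varepsilon\in(0,1/2)$, the transform (1.1) can be computed after precomputation in $(N+M)Q_\varepsilon^{C}$ steps, with maximum absolute error at most $\varepsilon\|\hat f\|_2$. The exponent $C$ depends only on $D$.*

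**Corollary 1.4.** *Let $\mathcal L$ be a holomorphic line bundle with a smooth metric of positive curvature on a compact complex manifold $X$ with a smooth volume form. For large $k$, the space $H^0(X,\mathcal L^k)$, of dimension $N$, has an orthonormal basis for which (1.1) takes $O((N+M)\log^C(N/\varepsilon))$ steps after precomputation. The error is at most $\varepsilon\|\hat f\|_2$ in the metric of $\mathcal L^k$.*

**Corollary 1.5.** *Under (1.2), the ground state of the fermionic Hamiltonian $\sum H(x,y)a_x^*a_y$ can be prepared to accuracy $\varepsilon$ from an occupation-number state by $Q_\varepsilon^C$ layers of two-mode gates. The gates may connect arbitrary modes, and at most $nQ_\varepsilon^C$ auxiliary modes are used.*

Three restrictions should be kept in mind. The algorithms are approximating, as are the scattered-data transforms cited above. The basis is produced by the proof: it is exactly orthonormal and depends neither on $\varepsilon$ nor on the points, but it is not claimed to be an eigenbasis. Finally, we do not bound the precomputation, and the exponent $C$ is large.

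It is well known that the *projection* in Theorem 1.2 is nearly sparse [Benzi et al., 2013]. The difficulty is to parametrize its range by exactly $N$ orthonormal coordinates. On the line, there is an exponentially localized basis [Nenciu and Nenciu, 1998]; see [Fishman and White, 2015] for rotation circuits in that setting. From dimension two on, such bases are obstructed topologically [Brouder et al., 2007; Ludewig and Thiang, 2022]. For periodic $H$, the FFT gets around the obstruction, and Swingle and McGreevy [2016] gave a multiscale construction for periodic Chern insulators.

Without periodicity, one can treat the subspace as unstructured, with $O(n^2)$ rotations in depth $O(n)$ [Kivlichan et al., 2018]. Hierarchical low-rank methods, as used for the inverse non-equispaced FFT by Li and Liu [2026], keep dense blocks of the order of a separator. Such blocks have about $n^{2-2/D}$ entries. To our knowledge, no quasi-linear bound was known under (1.2) for $D\ge3$.

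The proof has three main steps. We first exchange the given subspace for a slowly varying vector bundle. This is a quantitative form of the passage to textures stated by Kitaev [2009], and it follows the duality idea of [Atiyah, 1968]. We then write the bundle as a sum of pullbacks of periodic bundles under Lipschitz maps. Each pullback splits into copies of one that varies half as fast, which gives a recursion like that of the FFT. Lastly, we remove the auxiliary coordinates introduced along the way.

Sections 2–4 provide the calculus of networks, the removal step, and an embedding of $\Gamma$ into a torus. Sections 5 and 6 treat the bundles. The algorithms are assembled in Section 7, and Section 8 bounds the rounding error.

*Notation.* Increasing $D$ if necessary, we assume that it is even. A quantity is *moderate* if it is at most $Q^C$. Constants $C$ depend only on $D$ and, within a lemma, on the exponents in its hypotheses. Matrix norms are spectral norms, $\operatorname{pol}(T)$ is the partial isometry in the polar decomposition of $T$, and identity factors in tensor products are usually omitted.

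## 2. Rotation networks

**Definition 2.1.** A matrix $T$ with at most $mQ^C$ rows and columns is *fast of size $m$* if there is a moderate $\alpha\ge1$ such that, for every $\varepsilon$, the matrix $T/\alpha$ is within $\varepsilon$ of a submatrix $J_{\rm out}^*UJ_{\rm in}$ of a network of width at most $mQ_\varepsilon^C$ and depth at most $Q_\varepsilon^C$.

All sizes will be at most $nQ^C$. If no size is mentioned, it is $n$.

**Lemma 2.2.**

1. *Let $T$ have moderate absolute row and column sums. Suppose that, for each $\varepsilon$, it changes by at most $\varepsilon$ when all but $Q_\varepsilon^C$ suitable entries per row and column are deleted. Then $T$ is fast, of size equal to its order. So is the unitary Fourier matrix of $(\mathbb Z/2^j\mathbb Z)^D$.*
2. *Adjoints, sums, and products of boundedly many fast matrices are fast. Direct sums of uniformly fast matrices are fast, and their sizes add.*
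3. *If $T$ is fast and its non-zero singular values are at least $Q^{-C}$, then $\operatorname{pol}(T)$ is fast with $\alpha=1$.*
4. *A product of moderately many uniformly fast partial isometries is fast.*

*Proof.* (1) Let $[t_{ij}]$ be the truncated matrix, and let $\alpha$ bound its row and column sums. Take one coordinate for each non-zero entry, each row, and each column. Let $v_j$ have the entry $(|t_{ij}|/\alpha)^{1/2}$ at $(i,j)$, and complete it to a unit vector using the coordinate of column $j$. Define $w_i$ likewise for row $i$, with phases such that $w_i^*v_j=t_{ij}/\alpha$. The $v_j$ have disjoint supports, so binary trees of rotations generate them in parallel from coordinate vectors. The same holds for the $w_i$. Compose the first network with the adjoint of the second. For the Fourier matrix, use the FFT.

(2) Adjoints and direct sums are clear. For a product, run the networks one after the other on separate coordinates, swapping each output into the next input. For the mean of two submatrices, run the networks in parallel between two layers of rotations by $\pi/4$. Scalar factors are covered by (1).

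(3) We use [Gilyén et al., 2019, Cor. 18 and Lem. 25]. Let $T'$ be a submatrix of a unitary $U$, and let $p$ be a real odd polynomial of degree $k$ with $|p|\le1$ on $[-1,1]$. Applying $p$ to the singular values of $T'$ gives the mean of the corresponding submatrices of two products, each consisting of $k$ factors $U^{\pm1}$ and $k$ diagonal unitary matrices. Moreover, $|p-1|\le\varepsilon$ on $[\delta,1]$ is possible with $k=O(\delta^{-1}\log(1/\varepsilon))$. We take $\delta=Q^{-C}$. The coefficients of $p$ are at most $C^k$, so it suffices that $\|T'-T/\alpha\|\le\varepsilon C^{-k}$ with a larger $C$.

(4) By (3), each factor has $\alpha=1$. Widths and depths add up to constant factors. ∎

**Definition 2.3.** For fast orthogonal projections, we write $P\sim P'$ if there is a fast partial isometry $W$ with $W^*W=P\oplus1_a$ and $WW^*=P'\oplus1_b$ for some $a,b$. The *size* of the relation is that of $W$.

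By Lemma 2.2(4), a chain of moderately many such relations with uniform exponents is again such a relation. The row matrix $(P,\,1-P)$ shows that $P\oplus(1-P)\sim0$, so common summands can be cancelled. We therefore use additive notation, with $[P\oplus P']=[P]+[P']$ and $[1-P]=-[P]$. A block-diagonal projection with blocks of moderate order has class zero, since it can be diagonalized block by block.

Fix a small constant $\eta=\eta(D)>0$. We write $A\approx A'$ if $\|A-A'\|\le C\eta$ with $C$ independent of $\eta$. Only boundedly many such estimates are ever combined, so that $C\eta$ is always small. A *near-projection* is a matrix $A$ with $A\approx P$ for an orthogonal projection $P$. We denote by $\langle A\rangle$ the spectral projection of $(A+A^*)/2$ for $(1/2,\infty)$. Then $\langle A\rangle\approx A$. If $A$ is fast, so is $\langle A\rangle=\frac12(1+\operatorname{pol}(A+A^*-1))$, and we put $[A]:=[\langle A\rangle]$.

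**Lemma 2.4.** *Let $A,A'$ be fast near-projections, and let $W$ be fast with $W^*W\approx A$ and $WW^*\approx A'$. Then a fast partial isometry has initial projection $\langle A\rangle$ and final projection $\langle A'\rangle$. In particular, $A\approx A'$ implies $[A]=[A']$, and $AA'\approx0$ implies $[A+A']=[A]+[A']$.*

*Proof.* The matrix $T=\langle A'\rangle W\langle A\rangle$ satisfies $T^*T\approx\langle A\rangle$ and $TT^*\approx\langle A'\rangle$. Take $\operatorname{pol}(T)$. The two special cases follow with $W=A$ and $W=(A,\,A')$. ∎

## 3. Removal of auxiliary coordinates

The relation $P\sim0$ yields a fast basis of $\operatorname{ran}P\oplus\mathbb C^a$. We now remove the second summand by feeding suitably chosen outputs back into the inputs. The same feedback construction underlies the transducers of Belovs et al. [2024]. The outputs are chosen by a result of the type proved by Lunin [1989], which we derive with the barrier method of Batson et al. [2012].

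**Lemma 3.1.** *A $b\times a$ matrix with orthonormal columns and $b\ge18a$ has an $a\times a$ submatrix of norm at most $1/2$.*

*Proof.* The rows $w_i^*$ satisfy $\sum w_iw_i^*=1$. We select them one at a time. Let $G$ be the sum of the selected $w_iw_i^*$. We maintain $G\prec t$ and $\Phi_t(G):=\operatorname{tr}(t-G)^{-1}\le8a$, starting from $G=0$ and $t=1/8$.

Put $\delta=1/(8a)$, $R=(t+\delta-G)^{-1}$, and $\Delta=\Phi_t(G)-\Phi_{t+\delta}(G)\ge\delta\operatorname{tr}R^2$. The numbers

$$
w_i^*R^2w_i/\Delta+w_i^*Rw_i
$$

sum to at most $16a$, so one of them with an unused index is less than one. By the Sherman-Morrison formula, selecting this row and replacing $t$ by $t+\delta$ preserves both conditions. After $a$ steps, $t=1/4$. ∎

**Theorem 3.2.** *Let $P$ have rank $N\ge1$. Suppose that $P$ is fast and $P\sim0$, both of size $m$ with $m/N$ moderate. Then there is a fast isometry from $\mathbb C^N$ onto $V=\operatorname{ran}P$.*

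*Proof.* If $N<18$, any orthonormal basis will do, since each unit vector is generated by a binary tree of rotations. Let $N\ge18$. We are given a fast unitary map $U:V\oplus\mathbb C^a\to\mathbb C^b$ with $b/N$ moderate.

For any unitary block matrix with $1-U_{22}$ invertible, put

$$
X=(1-U_{22})^{-1}U_{21},\qquad U'=U_{11}+U_{12}X. \tag{3.1}
$$

Then $U(v,Xv)=(U'v,Xv)$, so $U'$ is unitary.

We claim that the outputs can be ordered as $\mathbb C^N\oplus\mathbb C^a$ so that $\|(1-U_{22})^{-1}\|$ is moderate. Apply Lemma 3.1 to the last $\min\{a,\lfloor b/18\rfloor\}$ columns, and move the selected rows to the end. Eliminate this corner, which has norm at most $1/2$, by (3.1). This gives a smaller unitary map $\tilde U$, whose outputs we order recursively. The Schur complement of the corner in $1-U_{22}$ is $1-\tilde U_{22}$. Block Gaussian elimination therefore gives

$$
\|(1-U_{22})^{-1}\|\le9\max\{2,\|(1-\tilde U_{22})^{-1}\|\}.
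$$

Each step but the last reduces $b$ by at least $b/36$. There are thus $O(1+\log(b/N))$ steps, which proves the claim.

With this ordering, the map $T=(U_{21},\,U_{22}-1)$ on $V\oplus\mathbb C^a$ satisfies $TT^*\ge Q^{-C}$, and its kernel is the graph of $X$. The projection onto this graph, $P_X=(P\oplus1)-\operatorname{pol}(T)^*\operatorname{pol}(T)$, is fast. The block of $UP_X$ from $V$ to $\mathbb C^N$ equals $U'(1+X^*X)^{-1}$. Its polar factor $U'$ is fast by Lemma 2.2(3), and $U'^*$ is the required isometry. ∎

## 4. Embedding into a torus

Let $L\ge4$ be a power of two with $n\le L^D\le Cn$, and let $\mathbb T_L=\mathbb R^D/L\mathbb Z^D$ carry the maximum metric. The next lemma adapts the volume-respecting embeddings of Feige [2000], using ball growing as in [Linial and Saks, 1993].

**Lemma 4.1.** *If $\Gamma$ satisfies the growth condition in (1.2), then there is a map $\phi:\Gamma\to\mathbb T_L$ with moderate Lipschitz constant that sends moderately many points to each unit cube.*

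*Proof.* Fix $s\in\{0,\dots,\log_2L\}$ and put $r=2^{s+1}$. In a working set, initially $\Gamma$, pick a point and the least $j$ such that its ball of radius $(j+1)r$ has at most twice as many points as its ball of radius $jr$. Then $j\le\log_2n$. Declare the smaller ball a cluster, delete the larger one from the working set, and continue. The clusters are more than $r$ apart and cover at least half of the points. Repeating this on the uncovered points, we cover $\Gamma$ by $O(\log 2n)$ such families.

For a cluster $A$ at scale $s$, put $t_A(x)=\max\{0,2^s-\operatorname{dist}(x,A)\}$. Within a family these functions have disjoint supports. With independent uniform $\xi_A\in[0,1]^D$, define

$$
\phi(x)=\sum_A t_A(x)\,\xi_A \bmod L,
$$

summing over all scales and families. The Lipschitz constant is $O(\log^2 2n)$.

Fix a unit cube $I$ and points $x_1,\dots,x_t$. Let $\delta$ be the distance from $x_t$ to the other points, and put $\lambda=4\log_2n+1$. If $\delta\ge\lambda$, take the largest scale with $2^s\lambda\le\delta$ and a cluster $A\ni x_t$ at that scale. Then $t_A(x_t)=2^s$, while $t_A(x_i)=0$ for $i<t$. Conditioning on all variables but $\xi_A$, we obtain

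$$
\mathbb P\big(\phi(x_t)\in I\mid\phi(x_1),\dots,\phi(x_{t-1})\big)\le\max\Big\{\Big(\frac{2\lambda}{\max\{\delta,1\}}\Big)^D,\ L^{-D}\Big\}.
$$

For $\delta<\lambda$ this is trivial. Summing over $x_t$ in dyadic shells gives at most $tQ^C$. The $t$-th moment of $|\phi^{-1}(I)|$ is hence at most $(tQ^C)^t$. Take $t=1+\log_2L^D$, and apply Markov's inequality to each of the $L^D$ cubes of the integer grid. ∎

A matrix whose indices have positions in a metric space has *range* $\rho$ if its entries vanish between indices more than $\rho$ apart. A matrix-valued function $e$ on $\mathbb T_L$ acts by multiplication at these positions.

**Lemma 4.2.** *If $A$ has range $\rho\le1$ in $\mathbb T_L$, then $\|(A\otimes1)e-e(A\otimes1)\|\le C\rho\operatorname{Lip}(e)\|A\|$.*

*Proof.* Partition $\mathbb T_L$ into equal cubes of side between $\rho$ and $2\rho$, and replace $e$ by one of its values on each cube. The matrix $A$ is a sum of at most $3^D$ block diagonals of norm at most $\|A\|$. On each block, the commutator is the tensor product of that block with a matrix of norm at most $C\rho\operatorname{Lip}(e)$. ∎

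## 5. Projection fields and their coarsening

A *field* is a Lipschitz function whose values are orthogonal projections. A matrix-valued function is *tame* if its order and its Lipschitz constant are moderate.

Let $Y_j$ be the Grassmannian of projections of rank $j$ in $\mathbb C^{2j}$, where $j\ge D$. Its base point $p_0$ is a diagonal projection, and we use the same symbol for direct sums of copies of $p_0$. By Bott periodicity, for $1\le k\le D$, the group $\pi_k(Y_j)$ is zero for odd $k$ and $\mathbb Z$ for even $k$. In the even case, the *degree* of a map is the integral of its Chern character form, and degrees add under direct sums (see [Hatcher, 2017] for this and the other facts from K-theory used below).

For each even $k\le D$, fix a smooth $\mathbb Z^k$-periodic field $\beta_k:\mathbb R^k\to Y_D$ of degree one on the unit cube. We choose it equal to $p_0$ unless all coordinates lie in $(1/3,2/3)$ modulo one.

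Let $h\le L$ be an integer power of two with $1/h$ moderate. On the lattice $h\mathbb Z^D/L\mathbb Z^D$, with elementary shifts $S_1,\dots,S_D$, a smooth periodic matrix function $w$ defines the convolution $\operatorname{Op}_h(w)=\sum_\nu\hat w(\nu)S^\nu$. It is fast of size $(L/h)^D$, because the FFT makes it block diagonal. If $e$ acts on a further tensor factor, then termwise estimation gives

$$
\|\operatorname{Op}_h(w)e-e\operatorname{Op}_h(w)\|\le C_w\,h\operatorname{Lip}(e). \tag{5.1}
$$

We put $\Pi_h:=\operatorname{Op}_h(\beta_D)$. This is a projection, and $[\Pi_h]=0$ by the FFT. We also fix a trigonometric polynomial $\tilde\beta$ of degree $\rho_0$ within $\eta$ of $\beta_D$. Then $\tilde\Pi_h:=\operatorname{Op}_h(\tilde\beta)\approx\Pi_h$ has range $\rho_0h$.

For a tame field $e$ on $\mathbb T_L$ with $h\operatorname{Lip}(e)\le\eta$, the matrix $\Pi_he$ is a fast near-projection. We define

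$$
\tau(e):=[\Pi_he].
$$

This class is additive under direct and orthogonal sums, and it vanishes for constant fields.

**Lemma 5.1.** *Let $e$ and $e'$ be tame fields.*

1. *If $2h\le L$ and $2h\operatorname{Lip}(e)\le\eta$, then $[\Pi_he]=[\Pi_{2h}e]$. Hence $\tau(e)$ does not depend on $h$.*
2. *If $u^*u=e$, $uu^*=e'$, and $2h\operatorname{Lip}(u)\le\eta$, then $[\Pi_he]=[\Pi_he']$.*
3. *If a tame homotopy joins $e$ and $e'$, then $\tau(e)=\tau(e')$.*
4. *If $e$ is constant on the $(D-1)$-skeleton of the unit cubical grid, then $\tau(e)=0$.*

*The relations in (1) and (2) have size $(L/h)^D$.*

*Proof.* (1) Group the fine lattice into blocks of $2^D$ points. Then $\Pi_h$ becomes $\operatorname{Op}_{2h}(\beta')$ with the periodic symbol

$$
\beta'(\theta)=\Phi(\theta)\Big(\bigoplus_{\nu\in\{0,1\}^D}\beta_D\big(\tfrac{\theta+\nu}2\big)\Big)\Phi(\theta)^* .
$$

Here $\Phi$ is unitary, smooth on $\mathbb R^D$, and acts only on the index $\nu$. On the cube $[1/2,3/2]^D$, all summands with $\nu\ne0$ equal $p_0$, and on its boundary so does the remaining one. Deforming $\Phi$ to the identity on this cube, then rescaling and translating, we see that $\beta'$ is homotopic to $\beta_D\oplus p_0$.

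Homotopic smooth fields are conjugate by a smooth periodic unitary function $w$, which here depends only on $D$. Replacing $e$ by one of its values on each block changes it by $O(\eta)$. By (5.1), conjugation with $\operatorname{Op}_{2h}(w)$ then takes $\Pi_he$ to a matrix $\approx\Pi_{2h}e\oplus(p_0\otimes e)$. The last summand is block diagonal, so Lemma 2.4 proves the claim.

(2) Apply Lemma 2.4 with $W=\Pi_hu$.

(3) Divide the homotopy into moderately many steps of norm at most $\eta$.

(4) Let $e_0$ be the constant value. After a tame homotopy, obtained by reparametrizing each coordinate, $e=e_0$ within distance $1/4$ of the skeleton. For $\rho_0h<1/4$, the matrix

$$
e_0+\tilde\Pi_h(e-e_0)\approx\Pi_he+(1-\Pi_h)e_0
$$

is block diagonal with respect to the unit cubes, so its class is zero. By Lemma 2.4, this class is also $\tau(e)$. ∎

The next lemma contains the recursion on which the fast algorithms rest.

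**Lemma 5.2.** *Let $k\le D$ be even, let $I\subset\{1,\dots,D\}$ have $k-1$ elements, and let $g:\mathbb T_L\to\mathbb R$ have moderate Lipschitz constant. Put $F(x)=(g(x),(x_i)_{i\in I})$. Then $\tau(\beta_k\circ F)=0$.*

*Proof.* The fields $\beta_k(2\,\cdot)\oplus p_0$ and $\beta_k^{\oplus2^k}$, padded to the same order, are constant on the boundary of the unit cube and have degree $2^k$. They are thus homotopic, and conjugate by a fixed smooth periodic unitary function $u$.

For $0\le s\le\log_2L$, the field $e_s=\beta_k(2^{-s}F)$ is well defined on $\mathbb T_L$. For $s<\log_2L$, the function $u(2^{-s-1}F)$ conjugates $e_s\oplus p_0$ to $e_{s+1}^{\oplus2^k}$. All these functions have Lipschitz constant at most $C2^{-s}\operatorname{Lip}(F)$.

Choose a sufficiently small $h$ with $1/h$ moderate, and put $P_s=\langle\Pi_{2^sh}e_s\rangle$. Parts (1) and (2) of Lemma 5.1 give

$$
P_s\sim P_{s+1}^{\oplus2^k}\qquad\text{with size }2^{-sD}(L/h)^D,
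$$

with exponents independent of $s$. Take $2^{sk}$ copies of this relation. Since $k\le D$, their total size is at most $(L/h)^D$. Chaining the $\log_2L$ resulting relations, we find that $P_0$ is equivalent to a direct sum of copies of $P_{\log_2L}$. The latter has moderate order $O(h^{-D})$, so the sum has class zero. ∎

We also need one index computation.

**Lemma 5.3.** *On the lattice $\mathbb Z^D/R\mathbb Z^D$, let $m$ be the rank of $1\otimes p_0$. For large $R$, the projection $\langle\Pi_1\,\beta_D(\cdot/R)+(1-\Pi_1)p_0\rangle$ has rank $m\pm1$.*

*Proof.* In the Fourier series of a smooth matrix function $p(y,\theta)$ on $(\mathbb R/\mathbb Z)^{2D}$, substitute multiplication by $e^{2\pi i y_j/R}$ and the shifts $S_j$ for the basic characters. This respects products and adjoints up to $O(1/R)$. A field $p$ therefore gives a near-projection, and we denote the rank of the associated projection by $\operatorname{ind}_R(p)$. Any fixed identity between fields in $K^0((\mathbb R/\mathbb Z)^{2D})$ gives the same identity between these ranks for large $R$. Ranks multiply under tensor products of fields in different pairs $(y_j,\theta_j)$.

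For one pair, the reduced Bott class of the 2-torus has $\operatorname{ind}_R=\pm1$ [Loring, 1988]. Hence so has the product of the $D$ Bott classes. Let $\xi_y$ and $\xi_\theta$ be the reduced classes of $\beta_D(y)$ and $\beta_D(\theta)$. The Chern character is injective on the K-theory of a torus, so that product equals $\pm\xi_\theta\xi_y$. The symbol in the lemma has class $2D^2+D\xi_y+\xi_\theta\xi_y$. The first term contributes $m$, and the second contributes zero because it involves multiplication operators only. ∎

## 6. Decomposition of projection fields

We now reduce general fields to those of Lemma 5.2. The use of cochain bounds and rounding in obstruction theory follows Chambers et al. [2018]. First we make the target independent of $Q$.

**Lemma 6.1.** *For every tame field $e$, there is a tame field $e'':\mathbb T_L\to Y_D$ with the same reduced K-theory class and $\tau(e'')=\tau(e)$.*

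*Proof.* Let $e$ have order $q$ and rank $\varrho$, and let $t\ge1$ be moderate with $|t-\varrho|\ge D$. We construct a bounded tame function $Z:\mathbb T_L\to\mathbb C^{q\times t}$ such that $eZ$ has, everywhere, $\min\{t,\varrho\}$ singular values of size at least $Q^{-C}$.

Color the unit cubes by their position modulo four. For each cube, take a uniformly Lipschitz cutoff $0\le\chi\le1$ equal to one on it, such that cutoffs of the same color have disjoint supports. Start with $Z=0$ and $\delta=1$. Suppose that the singular values are at least $\delta$ on the cubes already treated. For each cube of the next color, add $\delta'\chi\,\Xi$ to $Z$, where $\delta'=\delta/(4\sqrt{qt})$ and $\Xi$ is a standard complex Gaussian matrix. With probability at least $3/4$, the addition has norm at most $\delta/2$.

At a fixed point of the cube, $eZ$ is now a shifted Gaussian $\varrho\times t$ matrix. Transposing if necessary, we may assume that it has $a=\min\{t,\varrho\}$ columns. If its least singular value is at most $\sigma$, then some column is within $\sigma\sqrt a$ of the span of the others, which has codimension at least $D+1$. This has probability at most $a(\sigma\sqrt a/\delta')^{2D+2}$. A grid of $(Q^C/\sigma)^D$ points controls the singular values on the cube up to $\sigma/2$. For $\sigma=(\delta/Q)^{C'}$ with $C'$ large, the union bound leaves an admissible $\Xi$. After $4^D$ colors, the lower bound is still $Q^{-C}$. By the holomorphic functional calculus, $\operatorname{pol}(eZ)$ is tame.

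Adding a constant field, we may assume that $\varrho>D$. The choice $t=\varrho-D$ splits off a tamely trivialized subfield and leaves a field $e'$ of rank $D$. Applied to $e'$, the choice $t=2D$ gives a tame isomorphism with a field $e''$ in $Y_D$. Lemma 5.1(2) completes the proof. ∎

We write cochains of the cubical grid on $\mathbb T_L$ as $c=\sum_Ic_I\,dx_I$. Here $c_I(x)$ is the value on the cell with corner $x$ and directions $I$. The coboundary is $d=\sum_jdx_j\wedge(S_j-1)$. A primitive of a bounded cocycle may be as large as $L$, but we only need its differences to be small.

**Lemma 6.2.** *Let $k\ge2$, and let $z$ be an integer $k$-cochain that is a real coboundary. Then $z=dc$ for an integer cochain $c$ with $\|(S_j-1)c\|_\infty\le C(1+\|z\|_\infty\log L)$ for all $j$.*

*Proof.* Contraction $\iota_j$ with the $j$-th direction satisfies $d\iota_j+\iota_jd=S_j-1$. On cocycles, therefore,

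$$
S_j^a-1=d\,\iota_j(1+S_j+\dots+S_j^{a-1}).
$$

Let $A_s$ be the mean of the shifts by $\{0,\dots,2^s-1\}^D$. Since $A_{s+1}=A_s\prod_j\frac12(1+S_j^{2^s})$, we have $A_{s+1}z-A_sz=d\,T_sA_sz$. Here $T_s$ commutes with shifts and has norm at most $C2^s$ on $\ell^\infty$. Further, $(S_j-1)A_s$ has norm at most $2^{1-s}$, and $A_{\log_2L}z=0$. Thus $c_1=-\sum_{s<\log_2L}T_sA_sz$ is a real primitive with the required bound.

The cohomology of the torus is torsion-free, so there is also an integer primitive $c_0$. Write $c_1-c_0=da+\sum_It_I\gamma_I$, where $\gamma_I$ is the cocycle equal to one on the cells of directions $I$ with $x_i=0$ for all $i\in I$, and zero elsewhere. Then $c=c_0+d\lfloor a\rfloor+\sum_I\lfloor t_I\rfloor\gamma_I$ is an integer primitive with $\|c-c_1\|_\infty\le C$. ∎

**Theorem 6.3** ([Manin, 2019]). *Let $X$ and $Y$ be finite complexes with piecewise Riemannian metrics, $Y$ simply connected. There are constants $C$ and $p$ such that any two homotopic $\lambda$-Lipschitz maps $X\to Y$ are joined by a $C(\lambda+1)^p$-Lipschitz homotopy.*

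In particular, for fixed $j$, a null-homotopic tame map from the boundary of a unit cube to $Y_j$ has a tame extension to the cube.

**Theorem 6.4.** *Let $e$ be a tame field on $\mathbb T_L$ whose Chern character vanishes in $H^k(\mathbb T_L;\mathbb R)$ for $0<k<D$. Then $\tau(e)=0$.*

*Proof.* By Lemma 6.1, we may assume that $e$ takes values in some $Y_j$ with $D\le j\le C$. For $k=0,\dots,D-1$ in turn, we make $e$ equal to $p_0$ on the $k$-skeleton, preserving this assumption, the hypothesis, and $\tau(e)$. Lemma 5.1(4) then gives the result.

A tame homotopy on a skeleton extends to a tame homotopy on $\mathbb T_L$, by the usual radial retractions in each cell. The case $k=0$ thus follows from the connectedness of $Y_j$.

Let $k\ge1$ and $e=p_0$ on the $(k-1)$-skeleton. Each $k$-cell $\sigma$ determines an element $z(\sigma)\in\pi_k(Y_j)$. Suppose first that all of them vanish, as they do for odd $k$. The map on $\partial(\sigma\times[0,1])$ that equals $e$ on $\sigma\times\{0\}$ and $p_0$ elsewhere has a tame extension by Theorem 6.3. These extensions form the required homotopy.

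For even $k$, we reduce to this case. The integer $z(\sigma)$ is the integral of the Chern character form over $\sigma$. So $z$ is a real coboundary, and $\|z\|_\infty\le C\operatorname{Lip}(e)^k$. Lemma 6.2 gives an integer cochain $c$ with $dc=-z$ and moderate differences.

For $|I|=k-1$, let $g_I$ equal $c_I(x)$ on the middle part of the cell with corner $x$ and directions $I$, that is, where the coordinates in $I$ lie in $[1/3,2/3]$ modulo one. Extend $g_I$ to $\mathbb T_L$ with moderate Lipschitz constant, and put

$$
e_I(x)=\beta_k\big(g_I(x),(x_i)_{i\in I}\big).
$$

This field equals $p_0$ on the $(k-1)$-skeleton, since there either $g_I$ is an integer or some $x_i$ with $i\in I$ lies outside the middle third. It is constant on each $k$-cell whose directions do not contain $I$. On the cell with corner $x$ and directions $I\cup\{l\}$, oriented by $dx_l\wedge dx_I$, its degree is $(S_l-1)c_I(x)$.

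The degrees of $e\oplus\bigoplus_Ie_I$ therefore form the cochain $z+dc=0$. Each $e_I$ is null-homotopic, as is seen by scaling $g_I$ to zero, so the hypothesis persists. Finally, $\tau(e_I)=0$ by Lemma 5.2. ∎

## 7. Derivation of the fast algorithms

It remains to connect matrices on $\Gamma$ with fields. We do so by constructing one matrix that can be read in two ways.

**Theorem 7.1.** *Let $\Gamma$ satisfy the growth condition in (1.2), and let $A_0$ be a near-projection of moderate range on $\ell^2(\Gamma)$. Then $[A_0]=0$.*

*Proof.* Fix a power of two $R$, large in terms of $\eta$, $\rho_0$, and Lemma 5.3, and take $L\ge R$. For $\|y\|_\infty\le R/2$, put

$$
b(y)=\beta_D\big(y/R+(\tfrac12,\dots,\tfrac12)\big)-p_0,
$$

and let $b$ vanish elsewhere on $\mathbb T_L$. This function is supported in $\|y\|_\infty\le R/6$, and $\operatorname{Lip}(b)\le C/R$. Let $b^{\rm per}$ be its $R$-periodic version. For $x\in\mathbb T_R$, define operators on $\ell^2(\mathbb Z^D/R\mathbb Z^D)\otimes\mathbb C^{2D}\otimes\mathbb C^{2D}$ by

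$$
f^0(x)=p_0+\tilde\Pi_1\,b^{\rm per}(\cdot-x),\qquad f(x)=\langle f^0(x)\rangle .
$$

Here $p_0$ and $b$ act on the last factor. The matrix $f^0\approx\Pi_1(b^{\rm per}+p_0)+(1-\Pi_1)p_0$ is a near-projection by (5.1). The smooth field $f$ depends only on $D$. It has Lipschitz constant at most $C/R$ and, by Lemma 5.3, rank $m\pm1$.

*Step 1.* Let $A$ be a near-projection whose indices $i$ have positions $\phi(i)\in[L/4,3L/4]^D$, moderately many in each unit cube, and let $A$ have range at most one. We show that

$$
[Af]=m[A]. \tag{7.1}
$$

On pairs $(i,y)$ with $y\in\mathbb Z^D/L\mathbb Z^D$, with values in $\mathbb C^{2D}\otimes\mathbb C^{2D}$, consider

$$
G=p_0+(A\otimes\tilde\Pi_1)\,b(y-\phi(i)).
$$

All non-zero rows and columns of $G-p_0$ belong to the set $\mathcal N=\{(i,y):\|y-\phi(i)\|_\infty\le R/3\}$. Let $G_0$ be the restriction of $G$ to $\mathcal N$.

The map $(i,y)\mapsto(i,\,y\bmod R)$ is injective on $\mathcal N$. It identifies $G_0$, up to a direct summand that is a diagonal projection, with

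$$
G_1=p_0+A(f^0-p_0)\approx Af+(1-A)p_0 .
$$

By Lemmas 4.2 and 2.4, this is a near-projection of class $[Af]-m[A]$.

For the second reading, number the indices within each unit cube. Let the *slot* $\varsigma(i)$ consist of the number of $i$ and of its cube modulo $R$. There are moderately many slots, and the indices within distance $R/3+1$ of any point have distinct slots. Let $J$ send the coordinate vector of $i$ to that of $\varsigma(i)$. For $y\in\mathbb T_L$, put

$$
e^0(y)=p_0+JA\,b(y-\phi(\cdot))\,J^*,\qquad e(y)=\langle e^0(y)\rangle .
$$

The matrix $A\,b(y-\phi(\cdot))$ involves only indices within distance $R/6+1$ of $y$. As $y$ varies in a unit ball, $J$ is thus merely a relabeling. Hence $e^0(y)$ is a near-projection by Lemma 4.2, and $e$ is a tame field with $\operatorname{Lip}(e)\le C/R\le\eta$.

The map $(i,y)\mapsto(\varsigma(i),y)$ is also injective on $\mathcal N$. It identifies $G_0$, again up to a diagonal projection, with

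$$
G_2=p_0+\tilde\Pi_1(e^0-p_0)\approx\Pi_1e+(1-\Pi_1)p_0 .
$$

Consequently, $[Af]-m[A]=[G_1]=[G_2]=\tau(e)$. The field $e$ equals $p_0$ on the hyperplanes $y_j=0$, which carry all homology of $\mathbb T_L$ below degree $D$. Theorem 6.4 gives $\tau(e)=0$, which proves (7.1).

*Step 2.* The class $f-m\in K^0(\mathbb T_R)$ has virtual rank $\pm1$. It is invertible, because classes of rank zero are nilpotent. Write its inverse as $g_+-g_-$ with smooth fields $g_\pm$. For some $j$, a smooth partial isometry $u$ on $\mathbb T_R$ then realizes

$$
(g_+\otimes f)\oplus g_-^{\oplus m}\oplus1_j\ \cong\ (g_-\otimes f)\oplus g_+^{\oplus m}\oplus1_{j+1}.
$$

These data depend only on $D$.

Take the map of Lemma 4.1, fold each coordinate by $t\mapsto\operatorname{dist}(t,L\mathbb Z)$, shrink by a moderate factor, and translate into $[L/4,3L/4]^D$. Each unit cube still receives moderately many points, and the range of $A_0$ is below any prescribed constant. By Lemma 4.2, we can thus arrange that $A_0$ commutes up to $\eta$ with $f$, $g_\pm$, $u$, and $u^*$. Lemma 2.4 with $W=A_0u$ gives

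$$
[A_0(g_+\otimes f)]+m[A_0g_-]=[A_0(g_-\otimes f)]+m[A_0g_+]+[A_0].
$$

By (7.1) for $A=A_0g_\pm$, we have $[A_0(g_\pm\otimes f)]=m[A_0g_\pm]$. Therefore $[A_0]=0$. ∎

*Proof of Theorem 1.2.* We may assume that $N\ge1$. The absolute row sums of $H$ are at most $CQ^2$, and truncation at distance $\log(nQ/\varepsilon)$ changes $H$ by at most $\varepsilon$. So $H$ and $P=\frac12(1+\operatorname{pol}H)$ are fast.

Put $\delta=\eta^2/(4n)$. Truncating $H$ and applying the polynomial from the proof of Lemma 2.2(3), we obtain a Hermitian matrix $P'$ of moderate range $\rho\ge1$ with $\|P-P'\|\le\delta$.

To use Theorem 3.2, we discard the points at which $P$ is small. Let $\theta=\eta^2/(2Q\rho^D)$ and $\Gamma'=\{x:P(x,x)\ge\theta\}$. Since $\operatorname{tr}P=N$, we have $|\Gamma'|\le N/\theta$. Let $\chi$ be the indicator function of $\Gamma\setminus\Gamma'$. The entries of $\chi P\chi$ have modulus at most $\theta$, so the Schur test for $\chi P'\chi$ gives

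$$
\|\chi P\|^2=\|\chi P\chi\|\le\delta+Q\rho^D\theta+n\delta\le\eta^2 .
$$

Hence $A_0=(1-\chi)P'(1-\chi)\approx P$.

Theorem 7.1, applied on $\Gamma'$, gives $\langle A_0\rangle\sim0$ with size $|\Gamma'|\le NQ^C$. Theorem 3.2 yields a fast isometry onto the range of $\langle A_0\rangle$, and Lemma 2.4 turns it into a fast isometry $E$ onto the range of $P$. By Lemma 2.2(3), there is a network of the stated width and depth with $\|J_{\rm out}^*UJ_{\rm in}-E\|\le\varepsilon^2/2$. For unit vectors $v$,

$$
\|UJ_{\rm in}v-J_{\rm out}Ev\|^2=2-2\operatorname{Re}\langle J_{\rm out}^*UJ_{\rm in}v,Ev\rangle\le\varepsilon^2 .\qquad∎
$$

*Proof of Theorem 1.3.* Since $N=\int K(x,x)\,d\mu$, we have $\mu(\Omega)\ge N/Q$. Draw $n=\lceil C_0Q^3N\rceil$ independent points $y_j$ from $\mu/\mu(\Omega)$, with $C_0$ a large constant. Put $w=\mu(\Omega)/n$ and $Sf=[\sqrt w\,f(y_j)]_j$ for $f\in V$.

The operator $S^*S$ has mean $1$ and is a sum of independent positive operators of norm at most $wQ\le1/(C_0Q)$. By the matrix Chernoff inequality [Tropp, 2012, Thm. 1.1], its spectrum lies in $[1/2,3/2]$ except with probability at most $2Ne^{-C_0Q/10}$. Given $y_j$, the expected number of other points in $B(y_j,r)$ is at most $Qr^D/w$, and $1/w$ is moderate. The scalar Chernoff inequality and a union bound over $j$ and dyadic $r\le2n$ bound all these counts by $Q^Cr^D$ with probability at least $3/4$. For larger $r$ the bound is trivial. Fix points with both properties.

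The matrix $SS^*$ has entries $wK(y_i,y_j)$. Thus $H=4SS^*-1$ satisfies (1.2) with $Q^C$ in place of $Q$, and its positive spectral subspace is $\operatorname{ran}S$. Let $E$ be the isometry of Theorem 1.2. The unitary map $\operatorname{pol}(S)^*E:\mathbb C^N\to V$ defines our basis. The function with coefficients $\hat f$ is

$$
f(x)=\sqrt w\sum_ja_jK(x,y_j),\qquad a=\big(SS^*|_{\operatorname{ran}S}\big)^{-1/2}E\hat f .
$$

We work to the internal accuracy $\varepsilon'=\varepsilon/(nQ)^C$. First compute $E\hat f$ with the network. Next apply the Taylor polynomial of $t^{-1/2}$ at $t=1$, of degree $O(\log(1/\varepsilon'))$, to a truncation of $SS^*$. Its coefficients have modulus at most one and $\|1-SS^*\|\le1$, so errors are amplified only by a power of the degree. These two stages take $NQ_\varepsilon^C$ steps. Finally, for each $x_i$, sum over the $Q_\varepsilon^C$ points $y_j$ within distance $\log(1/\varepsilon')$. ∎

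*Proof of Corollary 1.4.* Let $X$ have complex dimension $l$, and fix a Riemannian distance $d_X$. For large $k$, we have $N\asymp k^l$, and the Bergman kernel satisfies $|K_k(x,y)|\le C_1k^le^{-c\sqrt k\,d_X(x,y)}$ with constants independent of $k$ [Ma and Marinescu, 2015]. Identify sections with functions by a measurable unit frame. Multiply the volume form by $k^l$ and the distance by $c\sqrt k$. Theorem 1.3 then applies with $D=2l$ and $Q=O(\log N)$. The normalization factor $k^{l/2}$ is absorbed into $\varepsilon$. ∎

*Proof of Corollary 1.5.* Apply Theorem 1.2 to $-H$ with accuracy $\varepsilon/n$. The ground state is the exterior product of the columns of $E$. Each block of $U$ induces a gate on at most two modes. Starting from the state in which exactly the input modes are occupied, the circuit produces the exterior product of the columns of $UJ_{\rm in}$. Replacing one column at a time bounds the error by $N\varepsilon/n\le\varepsilon$. ∎

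## 8. Error estimate

So far we have assumed exact arithmetic. Since all factors in Theorem 1.2 are unitary, rounding errors are not amplified.

**Theorem 8.1.** *Let the network of Theorem 1.2, of depth $t\le Q_\varepsilon^C$, be stored and applied in standard floating-point arithmetic with unit roundoff $\mathbf u$, without underflow or overflow. There is an absolute constant $c$ such that, if $ct\mathbf u\le1$, the computed output $\tilde v$ for the input $\hat f$ satisfies*

$$
\|\tilde v-E\hat f\|_2\le(\varepsilon+2ct\mathbf u)\,\|\hat f\|_2 .
$$

*The reversed network computes $E^*$ with the same bound.*

*Proof.* Applying a rounded unitary block of order two causes an error of at most $c\mathbf u$ times the norm of its input. The blocks of a layer act on disjoint coordinates, so the same bound holds for a layer. After $t$ layers, the relative error is at most $(1+c\mathbf u)^t-1\le2ct\mathbf u$. Add the error from Theorem 1.2. The adjoint network has the same depth, and $\|J_{\rm in}^*U^*J_{\rm out}-E^*\|\le\varepsilon$. ∎

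Thus $\log_2(1/\varepsilon)+O(\log Q_\varepsilon)$ bits of precision suffice, both for synthesis in the basis $E$ and for recovering the coefficients of a vector in its range.
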